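# The Integrality Gap for Single-Machine Scheduling of Unit-Time Jobs with Arbitrary Earliness and Tardiness Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verma and Dessouky gave an integer programming formulation for scheduling unit-time jobs with rational due dates and linear earliness and tardiness costs on one machine. They proved that its LP-relaxation is exact when the penalties satisfy their *Dominance Condition*. We ask how inexact the relaxation can be when the condition is dropped. For $n$ jobs with arbitrary positive penalties, we show that the worst-case ratio of the optimal cost to the LP value is $\Theta(\log n/\log\log n)$. The lower bound holds even when the jobs form two classes, one with a common earliness penalty and one with a common tardiness penalty. The upper bound comes from a rounding procedure, which is a polynomial-time $O(\log n/\log\log n)$-approximation algorithm. It also follows that the relaxation need not have a half-integral optimal solution.

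**Keywords:** Single-machine scheduling, earliness and tardiness penalties, unit-time jobs, integrality gap, approximation algorithms.

## 1 Introduction

In just-in-time scheduling, a job is charged for finishing on either side of its due date [Baker and Scudder (1990)]. With unequal processing times, this objective is very hard to approximate. Müller-Hannemann and Sonnikow (2009) show that, unless P = NP, no polynomial-time algorithm achieves a ratio $O(b^n)$ for $n$ jobs on one machine, for any constant $b$. They obtain constant ratios in pseudopolynomial time when the processing times and the weights each vary by only a constant factor.

More is known for equal processing times. Garey et al. (1988) solve the unweighted case in $O(n\log n)$ time. Verma and Dessouky (1998) prove that a time-indexed linear program is exact for a large class of weights, and Honorato-Droguett et al. (2025) use that theorem to disperse weighted unit intervals. Hassin and Shani (2005) treat further special cases with a common processing time. Van den Akker et al. (2010) study fractional solutions of the analogous program for weighted tardiness with release dates. Crama and Spieksma (1996) study the underlying polytope under arbitrary time-dependent costs.

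This paper concerns the quality of the Verma–Dessouky relaxation outside the class on which it is known to be exact. Let $N=\{1,\dots,n\}$ be a set of unit-time jobs. Job $i$ has a due date $d_i$, an earliness penalty $\alpha_i$ and a tardiness penalty $\beta_i$, all positive rationals. Completing it at time $t$ costs

$$f_i(t)=\alpha_i\max(0,d_i-t)+\beta_i\max(0,t-d_i).$$

**Problem 1.1** Choose completion times $C_i\ge1$, any two of which differ by at least 1, so as to minimize $\sum_{i\in N}f_i(C_i)$.

**Definition 1.1 Dominance Condition** [Verma and Dessouky (1998)]. No two jobs $i,i'$ have $\alpha_i<\alpha_{i'}$ and $\beta_i>\beta_{i'}$.

Under this condition the LP value equals the optimal cost. Without it, Verma and Dessouky exhibit a fractional optimum with two jobs. Their example does not reveal whether the relaxation always stays within a constant factor of the optimum, or indeed within any factor that depends on $n$ alone. We show that the worst-case factor is $\Theta(\log n/\log\log n)$.

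**Lower bound.** A common earliness penalty implies dominance, and so does a common tardiness penalty. We show that mixing one class of jobs of each kind already produces a ratio of $\Omega(\log n/\log\log n)$.

**Upper bound.** For arbitrary penalties, we round an LP solution in polynomial time and lose a factor of $O(\log n/\log\log n)$. One could instead replace the penalties by dominant ones, but the resulting guarantee depends on how much they must be distorted. We know of no earlier approximation guarantee for Problem 1.1 that is independent of the penalties.

**Fractional values.** Verma and Dessouky expected that optimal LP solutions are not always half-integral. We confirm this, and show that no fixed denominator suffices.

The rounding step is systematic sampling [Madow (1949)]. Working with cumulative LP values is a known technique for equal-length jobs [Brucker and Kravchenko (2008), Dürr and Hurand (2011)]. Our analysis treats overloaded time intervals as objects to be covered, a viewpoint we take from Bansal and Pruhs (2014). The new parts are the lower-bound construction and the matching analysis of the sampling step.

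## 2 Problem Formulation

We recall the formulation of Verma and Dessouky (1998). For each job, let

$$U_i=[\max\{1,d_i-2(n-1)\},\ d_i+2(n-1)+1].$$

The set $J$ of *locations* consists of $1,\dots,n$ and, for each job with $d_i\ge1$, the points of $U_i$ at integer distance from $d_i$. Put $S_i=J\cap U_i$. Thus $|J|=O(n^2)$, and each $U_i$ has length less than $4n$. Verma and Dessouky show that some optimal schedule has $C_i\in S_i$ for all $i$. The LP-relaxation of their model is the following.

**Problem 2.1** Minimize $z(x)=\sum_{i\in N}\sum_{j\in S_i}f_i(j)\,x_{i,j}$ over $x\ge0$, subject to

$$\sum_{j\in S_i}x_{i,j}=1\qquad\text{for all } i\in N, \tag{2.1}$$

$$\sum_{i\in N}\ \sum_{j'\in S_i:\ j-1<j'\le j}x_{i,j'}\le1\qquad\text{for all } j\in J. \tag{2.2}$$

Constraints (2.2) say exactly that any set of locations with pairwise distances less than 1 has total allocation at most 1. We write $z^*$ and $z_{LP}$ for the optimal values of Problems 1.1 and 2.1, so that $z_{LP}\le z^*$.

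**Definition 2.1** The *integrality gap* $\gamma(n)$ is the least factor such that $z^*\le\gamma(n)\,z_{LP}$ for every instance with $n$ jobs.

**Example 2.1** This is the two-job example of Verma and Dessouky. Let $0<\eta<1$ and $M\ge1$. Take $d_1=2-\eta$, $d_2=2$, $\alpha_1=\beta_2=M$ and $\alpha_2=\beta_1=1$. The solution

$$x_{2,1}=x_{1,2-\eta}=x_{2,2}=x_{1,3-\eta}=1/2$$

costs 1. The two job orders cost at least $M(1-\eta)$ and $1+\eta$. Taking $\eta$ close to 1 and then $M$ large gives $\gamma(2)\ge2$.

## 3 Large Gaps Without Dominance

Fix an integer $k\ge3$. We construct an instance with $z^*\ge1$ and $z_{LP}\le9/k$.

Most jobs form nearly immovable *walls*, separated by *gaps* that are slightly too short for a job. Filling a gap pushes the walls apart, and the walls do not have enough play for $k$ consecutive gaps to be filled. The remaining jobs then cannot all be placed cheaply. A fractional solution resolves the shortage by sending away only $1/k$ of one job.

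Let $m=(k-1)^2+k$. There are walls $0,\dots,m$ and gaps $1,\dots,m$, with gap $g$ between walls $g-1$ and $g$. From left to right, the gaps are grouped as

$$Z_{k-1},\ Z_{k-2},\ \dots,\ Z_1,\quad c_0,\ c_1,\ \dots,\ c_{k-1}.$$

Each *zone* $Z_s$ consists of $k-1$ consecutive gaps, and each $c_s$ is a single gap.

Put $D_s=k^{s+4}$ for $0\le s\le k-1$. The number $n_g$ of jobs in wall $g$ is

- $D_s$ for the wall immediately to the left of $Z_s$,
- $D_0$ for each of the two walls adjacent to $c_0$,
- 2 for every other wall.

In addition, each zone has $k-2$ *resident* jobs, and there are $k$ jobs $B_0,\dots,B_{k-1}$. The short walls and these additional jobs account for at most $3k^2\le D_0/2$ jobs. The total number of jobs therefore satisfies

$$n\le\tfrac32D_{k-1}+D_0+3k^2\le3D_{k-1}\le k^{k+4}. \tag{3.1}$$

Let $\delta=1/(4nk^2)$ and $M=2/\delta$. Define reference times $p_g$ for the walls and $q_g$ for the gaps by

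$$p_0=1,\qquad q_g=p_{g-1}+n_{g-1},\qquad p_g=q_g+1-\delta.$$

The job data are as follows.

| Job | Due date | $\alpha$ | $\beta$ |
|---|---|---|---|
| job $r$ of wall $g$, $0\le r\le n_g-2$ | $p_g+r$ | $M$ | $4$ |
| job $n_g-1$ of wall $g$ | $p_g+n_g-1+(k-1)\delta$ | $4$ | $M$ |
| resident of $Z_s$ | $q_g$, where $g$ is the first gap of $Z_s$ | $M$ | $1/D_0$ |
| $B_0$ | $q_{c_0}$ | $M$ | $1/D_0$ |
| $B_s$, $1\le s\le k-1$ | $q_{c_s}+(k-2)\delta$ | $1/D_s$ | $M$ |

**Lemma 3.1** *Every schedule for this instance costs at least 1.*

**Proof:** Suppose that a schedule costs less than 1. A job with $\alpha=M$ is then early by less than $\delta/2$, and a job with $\beta=M$ is tardy by less than $\delta/2$.

Since $k\delta<1/4$, job $r$ of wall $g$ completes at distance less than $1/4$ from $p_g+r$. The wall jobs therefore appear in their natural order. Consecutive jobs of one wall complete less than $3/2$ apart, so no job lies between them. The two wall jobs bordering a gap complete less than $5/2$ apart, so a gap holds at most one job.

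We claim that no $k$ consecutive gaps are all occupied. Suppose that gaps $g+1,\dots,g+k$ are. The first job of wall $g$ and the last job of wall $g+k$ then complete at least

$$\Lambda=n_g+\dots+n_{g+k}+k-1$$

apart. Their due dates differ by $\Lambda-k\delta+(k-1)\delta=\Lambda-\delta$. The first is early by less than $\delta/2$ and the last is tardy by less than $\delta/2$, which is a contradiction.

We next locate the other jobs. A resident or $B_0$ cannot precede a wall to the left of its due date, since it would be early by more than $\delta/2$. It cannot follow a wall of at least $D_0$ jobs to the right of its due date, since it would be tardy by more than $D_0$. Hence every resident lies in its own zone, and $B_0$ occupies $c_0$.

Similarly, for $s\ge1$, job $B_s$ cannot follow the wall to the right of $c_s$. It cannot precede the wall to the left of $Z_s$, since it would be early by more than $D_s$. It therefore occupies one of the gaps in $Z_s,\dots,Z_1,c_0,\dots,c_s$.

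By the claim, some gap $c_s$ with $s\ge1$ is empty. The $sk$ consecutive gaps in $Z_s,\dots,Z_1,c_0,\dots,c_{s-1}$ must then hold $s(k-2)$ residents and the jobs $B_0,\dots,B_s$. These are $s(k-1)+1$ jobs, whereas the claim allows at most $s(k-1)$. ■

**Lemma 3.2** *For this instance, $z_{LP}\le9/k$.*

**Proof:** For each $v\in\{0,\dots,k-1\}$, put $y_g=(g+v)\bmod k$ and form a timetable with the following completion times:

- $p_g+r+y_g\delta$, for job $r$ of wall $g$;
- $q_g+y_{g-1}\delta$, for every gap $g$ with $y_{g-1}\ne k-1$;
- the final time $T=p_m+n_m+(k-1)\delta$.

If $y_{g-1}\ne k-1$, the time in gap $g$ is at distance exactly 1 from both neighboring wall times. Otherwise these two wall times are $2-k\delta$ apart. So the times of each timetable are at least 1 apart.

Give every time in every timetable weight $1/k$. The summed weights satisfy (2.2). Each gap has weight $1-1/k$, and each zone has weight $k-2+1/k$.

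Allocate to each wall job its own times, and to each $B_s$ the whole weight of $c_s$. For $s\ge1$, divide the weight of $Z_s$ so that each resident receives 1 and $B_s$ receives $1/k$. Allocate the remaining $1/k$ of $B_0$ to $T$. Constraints (2.1) now hold.

We check that every time used belongs to every $S_i$. All due dates and all times used lie in $[1,T]$, and

$$T-1\le\sum_g n_g+m\le 3n/2\le2(n-1).$$

Thus $[1,T]\subseteq U_i$ for every $i$. Modulo 1, each time used equals $\nu\delta$ for an integer $\nu\in[-m,k-1]$. The due dates of the first and last jobs of wall $g$ have residues $-g\delta$ and $(k-1-g)\delta$. These include all the required residues, so each time used is a location.

No allocation incurs the penalty $M$. The cost has four parts.

(i) The wall jobs, and each $B_s$ within $c_s$, are displaced by less than $k\delta$ at a rate of at most 4. This costs at most $4nk\delta=1/k$.

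(ii) There are fewer than $k^2$ residents, each displaced by less than $3k$. This costs at most $3k^3/D_0=3/k$.

(iii) At time $T$, job $B_0$ is tardy by at most $D_0+3k\le2D_0$. This allocation costs at most $2/k$.

(iv) For $s\ge1$, job $B_s$ is early within $Z_s$ by at most
$$(D_{s-1}+\dots+D_0)+D_0+3m\le3D_{s-1}.$$
This allocation costs at most $3/k^2$, so the total over $s$ is at most $3/k$.

The sum is at most $9/k$. ■

**Theorem 3.1** *If $k\ge3$ and $n\ge k^{k+4}$, then $\gamma(n)\ge k/9$. Hence $\gamma(n)=\Omega(\log n/\log\log n)$. This remains true for instances in which, for a single number $M$, every job has $\alpha_i=M$ or $\beta_i=M$.*

**Proof:** Combine Lemmas 3.1 and 3.2 with (3.1). To reach exactly $n$ jobs, add jobs with due dates $T+1,T+2,\dots$ and both penalties equal to $M$. This does not decrease $z^*$. The sets $S_i$ only grow, and the fractional solution extends at no cost. ■

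## 4 Rounding Under Arbitrary Penalties

We now prove that the order of growth in Theorem 3.1 is the worst possible. We sample $n$ completion times from the LP solution and assign the jobs to them optimally. The analysis has two steps. We first pay for one job to leave each time interval that has received too few completion times. We then use assignment duality to show that these payments bound the cost of the schedule.

Fix a rational feasible solution $x$ of Problem 2.1. For $A\subseteq\mathbb R$, let

$$\mu_i(A)=\sum_{j\in A\cap S_i}x_{i,j},\qquad \mu(A)=\sum_{i\in N}\mu_i(A),\qquad F(t)=\mu((-\infty,t]).$$

**Definition 4.1** For $\theta\in(0,1)$, the *slots* are the times

$$s_r=\min\{t: F(t)+\theta\ge r\},\qquad r=1,\dots,n.$$

We write $\sigma(I)$ for the number of slots in an interval $I$, and $V(\theta)$ for the minimum cost of a one-to-one assignment of the jobs to the slots.

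Throughout, $\theta$ is uniformly distributed. We may assume that it is irrational.

**Lemma 4.1** *The slots are locations and are at least 1 apart. For every interval $I$, the number $\sigma(I)$ equals $\lfloor\mu(I)\rfloor$ or $\lceil\mu(I)\rceil$, and its expectation is $\mu(I)$.*

**Proof:** The function $F$ increases only at locations. The definition gives $\mu([s_r,s_{r+1}])>1$, so (2.2) implies $s_{r+1}\ge s_r+1$. The number of slots up to time $t$ is $\lfloor F(t)+\theta\rfloor$, which has expectation $F(t)$. The remaining statements follow by taking differences. ■

Thus $V(\theta)$ is the cost of a feasible schedule. The following notions are used only in the analysis.

**Definition 4.2** An *anchor* of job $i$ is a location $a_i$ with $x_{i,a_i}>0$. Given one anchor for each job, an open interval $I$ is *overloaded* if more than $\sigma(I)$ jobs are anchored in it. Nonnegative *budgets* $b_1,\dots,b_n$ *relieve* $I$ if some job $i$ anchored in $I$ has $f_i(t)\le b_i$ for some real $t\notin I$.

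Fix the anchors $a=(a_i)$ for now. Call a real number *regular* if it is not a location. For regular $t$, define

$$R(t)=\sum_{i:\,a_i<t}\mu_i((t,\infty)),\qquad L(t)=\sum_{i:\,a_i>t}\mu_i((-\infty,t)),\qquad G(t)=R(t)-L(t).$$

If each job is spread out from its anchor according to $x$, then $R(t)$ and $L(t)$ are the amounts that cross $t$ to the right and to the left. In particular,

$$G(t)=|\{i:a_i<t\}|-F(t). \tag{4.1}$$

Each construction below has a *mirror image*. It is obtained by reversing time, which exchanges $R$ and $L$ and changes the sign of $G$.

We use two ways of relieving an interval. The first is to pay for a location that the job already uses in $x$. The next lemma bounds the cost of doing so.

**Lemma 4.2** *Consider finitely many open intervals $e$, with costs $\kappa_e\ge0$ and rational weights $w_e>0$. Let $\phi(t)$ be the total weight of those containing $t$. Let $\kappa(h)$ be the least cost of a subfamily covering $\{t:\phi(t)>h\}$. Then*

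$$\int_0^\infty \kappa(h)\,dh\le2\sum_e \kappa_ew_e.$$

**Proof:** Let $\Delta$ be a common denominator of the weights, and take $\Delta w_e$ copies of each $e$. Repeatedly remove an inclusion-minimal subfamily that has the same union as all the remaining copies.

No point lies in three intervals of a minimal subfamily. After $r$ removals, every point with $\phi(t)>2r/\Delta$ is therefore still covered, and the next subfamily covers it. The cost of that subfamily bounds $\kappa(h)$ for $2r/\Delta\le h<2(r+1)/\Delta$. Summing over $r\ge0$ gives the result. ■

The second way uses the linearity of the penalties. Put $\omega_i=\min(\alpha_i,\beta_i)$, and let $|I|$ denote the length of $I$. Then

$$\text{a job $i$ anchored in a bounded open interval $I$ relieves it if } b_i\ge\omega_i|I|. \tag{4.2}$$

Indeed, if $d_i\notin I$ we take $t=d_i$. Otherwise we take the endpoint of $I$ on the side with the smaller penalty.

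To find a job with small $\omega_i$, we look along a stretch on which $L$ stays high. For regular $t$ and $0\le h<L(t)$, define

$$e(t,h)=\inf\{t'>t: t'\text{ regular},\ L(t')\le h\},\qquad \omega(t,h)=\min\{\omega_i: t<a_i\le e(t,h)\}.$$

**Lemma 4.3** *The minimum defining $\omega(t,h)$ is over a nonempty set, and*

$$\int_{-\infty}^{\infty}\int_0^{L(t)}\omega(t,h)\,dh\,dt\ \le\ \sum_{i\in N}\ \sum_{j\in S_i:\,j<a_i}\omega_i(a_i-j)\,x_{i,j}.$$

**Proof:** Fix a regular $t$. List the jobs anchored to the right of $t$ in nonincreasing order of their anchors. In this order, give them consecutive half-open subintervals of $[0,L(t))$, where job $i$ receives length $\mu_i((-\infty,t))$.

Suppose that $h$ lies in the subinterval of job $i$. The jobs listed up to and including $i$ have anchors at least $a_i$, and their total allocation to the left of $t$ exceeds $h$. Hence $L>h$ at every regular point of $[t,a_i)$. It follows that $a_i\le e(t,h)$ and $\omega(t,h)\le\omega_i$.

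The inner integral is therefore at most $\sum_{i:\,a_i>t}\omega_i\,\mu_i((-\infty,t))$. Integrating over $t$ gives the result. ■

Fix an integer $K\ge4$, and let $P=1+\lceil\log_K(8n^2)\rceil$. We combine the two kinds of payment on $P$ length scales, with ratio $K$ between successive scales. The first kind is charged to $x$ once per scale. The second kind carries a factor $K$, but is charged only once over all scales.

**Proposition 4.1** *For any anchors $a$, there are budgets $b_i(a,\theta)$ that relieve every overloaded open interval of length greater than 1 and satisfy*

$$\mathbb E_\theta\sum_{i\in N}b_i(a,\theta)\ \le\ 8P\,z(x)+8K\sum_{i\in N}\sum_{j\in S_i}\omega_i\,|j-a_i|\,x_{i,j}.$$

**Proof:** The *scales* are $\ell=K^r/2$ for $r=0,\dots,P-1$. At each scale, tile the line by closed *cells* of length $\ell$ with irrational endpoints. Write $Q^-$ and $Q^+$ for the left and right neighbors of a cell $Q$. Let $R(Q)$ and $L(Q)$ be the minima of $R$ and $L$ over the regular points of $Q$, and put

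$$G(Q)=R(Q)-L(Q).$$

The two minima need not be attained at the same point.

A cell of the largest scale has length at least $4n^2$, so it contains a regular point outside every $U_i$. For such a cell, $R(Q)=L(Q)=0$.

Call the numbers in $\theta+\mathbb Z$ *levels*. They are irrational, whereas all values of $G$ are rational. Let $\tau(Q)$ be the distance from $G(Q)$ up to the next level, and let $\tau'(Q)=1-\tau(Q)$ be the distance down to the previous level. Both are uniformly distributed on $(0,1)$.

*The budgets.* Start from zero, and apply the following rules to every cell $Q$ of every scale $\ell$, with ties broken in a fixed way.

**Rule (a).** Consider the intervals $(a_i,j)$ with $a_i\in Q\cup Q^+$, $j>a_i$ and $x_{i,j}>0$. Give each the weight $x_{i,j}$ and the cost $f_i(j)$, and let $\phi_Q(t)$ be the total weight covering $t$. Choose a cheapest subfamily covering $\{t:\phi_Q(t)>\tau(Q)/2\}$. For each chosen interval, add $f_i(j)$ to $b_i$.

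**Rule (b).** Let $h=L(Q)-\tau(Q)/2$. The rule *fires* if $L(t')\le h$ at some regular $t'\in Q^+$. In that case $0\le h<L(Q)$. Choose a job $i$ attaining $\omega(\min Q,h)$, and add $2K\ell\omega_i$ to $b_i$. Note that $\min Q<a_i\le t'$ for every such $t'$.

**Rules (a′) and (b′)** are the mirror images of these. They use $Q^-$ and $\tau'(Q)$ in place of $Q^+$ and $\tau(Q)$. Thus Rule (a′) uses the intervals $(j,a_i)$ with $j<a_i$, and Rule (b′) fires if $R\le R(Q)-\tau'(Q)/2$ at some regular point of $Q^-$.

Only finitely many cells contribute. Rules (b) and (b′) never fire at the largest scale.

*Cost of Rules (a) and (a′).* By Lemma 4.2, the expected payment under Rule (a) at $Q$ is at most $4\sum f_i(j)x_{i,j}$, where the sum is over the family of $Q$. At each scale, a pair $(i,j)$ with $j>a_i$ belongs to at most two families. The same holds under Rule (a′) for pairs with $j<a_i$. The expected total is therefore at most $8P\,z(x)$.

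*Cost of Rules (b) and (b′).* Let $H_Q$ be the set of $h<L(Q)$ such that $L\le h$ at some regular point of $Q^+$. Take $h\in H_Q$ and a regular $t$ in the left half of $Q$. Then $e(t,h)=e(\min Q,h)$, and this point lies in the interior of $Q^+$. Consequently,

$$\omega(\min Q,h)\le\omega(t,h)\qquad\text{and}\qquad \ell/2<e(t,h)-t<2\ell. \tag{4.3}$$

The random value $h=L(Q)-\tau(Q)/2$ has density at most 2. The expected payment under Rule (b) at $Q$ is thus at most

$$4K\ell\int_{H_Q}\omega(\min Q,h)\,dh\ \le\ 8K\int_{H_Q}\int_{\text{left half of }Q}\omega(t,h)\,dt\,dh.$$

Since $K\ge4$, the second part of (4.3) shows that the pair $(t,h)$ determines the scale. The point $t$ then determines the cell. The domains of integration are therefore disjoint over all cells of all scales. Lemma 4.3 and its mirror image now give the second term of the claimed bound.

*The intervals are relieved.* Let $I$ be overloaded, with $|I|>1$. Take the largest scale $\ell$ with $2\ell<|I|$, and consider only cells of this scale.

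If Rule (b) or (b′) fires at this scale, then it is not the largest of the $P$ scales, so $|I|\le2K\ell$. By (4.2), such a payment relieves $I$ whenever the chosen job is anchored in $I$.

Choose regular points $t_0<t_1$ in $I$ such that $t_1-t_0>2\ell$ and $(t_0,t_1)$ contains every location in $I$. By (4.1), the number of jobs anchored in $I$ minus $\sigma(I)$ is

$$\lceil G(t_1)-\theta\rceil-\lceil G(t_0)-\theta\rceil.$$

This number is positive, so some level $v$ satisfies $G(t_0)<v<G(t_1)$.

Let $Q_1,\dots,Q_p$ be the cells contained in $[t_0,t_1]$, from left to right. There is at least one, and $t_0\in Q_1^-$ and $t_1\in Q_p^+$. At least one of the following cases holds.

**Case (1):** $G(Q_p)<v$. Write $Q=Q_p$. Then

$$\tau(Q)<G(t_1)-G(Q)=[R(t_1)-R(Q)]+[L(Q)-L(t_1)].$$

If the second bracket exceeds $\tau(Q)/2$, Rule (b) fires at $Q$. It chooses a job anchored in $(\min Q,t_1]\subseteq I$, so $I$ is relieved.

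Otherwise the first bracket exceeds $\tau(Q)/2$. Any allocation that crosses $t_1$ from an anchor to the left of $Q$ crosses every point of $Q$. Such allocations total at most $R(Q)$. Hence

$$\phi_Q(t_1)\ge R(t_1)-R(Q)>\tau(Q)/2.$$

Rule (a) has therefore paid $f_i(j)$ for some pair with $\min Q<a_i<t_1<j$. Here $a_i\in I$ and $j\notin I$, so $I$ is relieved.

**Case (2):** $G(Q_1)>v$. This is the mirror image of Case (1).

**Case (3):** $G(Q_1)<v<G(Q_p)$. Then $G(Q)<v<G(Q^+)$ for two consecutive cells in the list, and

$$\tau(Q)+\tau'(Q^+)\le G(Q^+)-G(Q)=[L(Q)-L(Q^+)]+[R(Q^+)-R(Q)].$$

If the first bracket is at least $\tau(Q)$, Rule (b) fires at $Q$. Otherwise the second bracket exceeds $\tau'(Q^+)$, and Rule (b′) fires at $Q^+$. In both cases the chosen job is anchored in $Q\cup Q^+\subseteq I$, so $I$ is relieved. ■

Relieving an interval accounts for only one job, whereas a schedule may have to move many jobs out of it. Duality lets us charge the rest directly to $x$.

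Fix $\theta$. By duality for the assignment problem, there are numbers $u_i$ and $\pi_r$ such that

$$u_i-\pi_r\le f_i(s_r)\ \text{ for all } i,r,\qquad V(\theta)=\sum_iu_i-\sum_r\pi_r.$$

These numbers do not depend on the anchors. For real $y$ and each job with $u_i>y$, define the open interval

$$W_i(y)=\{t\in\mathbb R:f_i(t)<u_i-y\}.$$

Let $\mathcal I(y)$ be the set of connected components of the union of these intervals. For $I\in\mathcal I(y)$, let $N_I$ be the set of jobs with $u_i>y$ and $W_i(y)\subseteq I$. Their total allocation outside $I$ is

$$\varepsilon(I)=\sum_{i\in N_I}\mu_i(\mathbb R\setminus I).$$

**Lemma 4.4** *Each $I\in\mathcal I(y)$ satisfies $|N_I|-\sigma(I)\le\lceil \varepsilon(I)\rceil$. Moreover,*

$$V(\theta)\le\int_{-\infty}^\infty\sum_{I\in\mathcal I(y)}\big(|N_I|-\sigma(I)\big)\,dy,\qquad \int_{-\infty}^\infty\sum_{I\in\mathcal I(y)}\varepsilon(I)\,dy\le z(x).$$

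**Proof:** The first statement follows from Lemma 4.1 and $\mu(I)\ge|N_I|-\varepsilon(I)$.

Since there are equally many jobs and slots,

$$V(\theta)=\int_{-\infty}^\infty\big(|\{i:u_i>y\}|-|\{r:\pi_r>y\}|\big)\,dy.$$

A slot $s_r\in W_i(y)$ has $\pi_r\ge u_i-f_i(s_r)>y$. This gives the bound on $V(\theta)$.

Finally, $x_{i,j}$ contributes to some $\varepsilon(I)$ only when $0<u_i-y\le f_i(j)$. These values of $y$ form an interval of length $f_i(j)$, which gives the last inequality. ■

We can now bound the cost of the rounding.

**Theorem 4.1** *For every rational feasible solution $x$ of Problem 2.1 and every integer $K\ge4$,*

$$\mathbb E_\theta V(\theta)\le(5+16P+32K)\,z(x),\qquad\text{where } P=1+\lceil\log_K(8n^2)\rceil.$$

**Proof:** Draw each anchor $a_i$ at random from the distribution $\mu_i$, independently of $\theta$. Take the budgets of Proposition 4.1. Let $\psi_i=\min_r f_i(s_r)$ be the cost of the best slot for job $i$.

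Fix $\theta$, $y$ and $I\in\mathcal I(y)$. We claim that

$$|N_I|-\sigma(I)\le4\,\varepsilon(I)+\sum_{i\in N_I}\Big(\mathbf 1[u_i-y\le\psi_i]+2\Pr_a[u_i-y\le b_i(a,\theta)]\Big). \tag{4.4}$$

If $\varepsilon(I)\ge1/4$, then $\lceil \varepsilon(I)\rceil\le4\varepsilon(I)$, and Lemma 4.4 proves the claim. The claim is also clear if its left side is not positive. We may thus assume that $\varepsilon(I)<1/4$ and $\sigma(I)=|N_I|-1$.

If $N_I=\{i\}$, then $W_i(y)$ contains no slot. Hence $u_i-y\le\psi_i$, and (4.4) holds.

Suppose that $|N_I|\ge2$. Then $\mu(I)>1$, so the open interval $I$ has length greater than 1 by (2.2). Lemma 4.1 gives $\mu(I)<|N_I|$. The total allocation in $I$ of the jobs outside $N_I$ is therefore

$$\mu(I)-\big(|N_I|-\varepsilon(I)\big)<\varepsilon(I).$$

By the union bound, with probability at least $1-2\varepsilon(I)>1/2$ the jobs anchored in $I$ are exactly those of $N_I$. In that event $I$ is overloaded, and so it is relieved: some $i\in N_I$ has $f_i(t)\le b_i$ at a point $t\notin I$. Since $t\notin W_i(y)$, we get $u_i-y\le b_i$. The probabilities in (4.4) thus sum to more than $1/2$, and the claim follows.

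Sum (4.4) over $I$ and integrate over $y$. Job $i$ occurs only when $y<u_i$, so Lemma 4.4 gives

$$V(\theta)\le4z(x)+\sum_i\psi_i+2\,\mathbb E_a\sum_ib_i(a,\theta). \tag{4.5}$$

It remains to take expectations over $\theta$. For $c\ge0$, let $W=\{t:f_i(t)\le c\}$. By Lemma 4.1,

$$\Pr_\theta[\psi_i>c]=\Pr_\theta[\sigma(W)=0]=\max\{0,1-\mu(W)\}\le1-\mu_i(W).$$

Integrating over $c$ and summing over $i$ gives $\mathbb E_\theta\sum_i\psi_i\le z(x)$.

Finally, $\omega_i|j-a_i|\le f_i(j)+f_i(a_i)$. The double sum in Proposition 4.1 therefore has expectation at most $2z(x)$ over the anchors. The expected total budget is at most $(8P+16K)\,z(x)$, and substitution in (4.5) completes the proof. ■

Together with Section 3, this gives the main result.

**Corollary 4.2** *The integrality gap of Problem 2.1 is $\gamma(n)=\Theta(\log n/\log\log n)$. For every instance of Problem 1.1, a schedule of cost $O(\log n/\log\log n)\cdot z_{LP}$ can be found in deterministic polynomial time.*

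**Proof:** The lower bound is Theorem 3.1. For the upper bound, compute a rational optimal solution $x$ of Problem 2.1. With $K=\max\{4,\lceil\sqrt{\log n}\,\rceil\}$, the factor in Theorem 4.1 is $O(\log n/\log\log n)$.

The slots change only at values of $\theta$ for which $F(j)+\theta$ is an integer for some $j\in J$. There are thus $O(n^2)$ different sets of slots. Solve the assignment problem for each, and return the cheapest schedule. Its cost is at most $\mathbb E_\theta V(\theta)$. ■

**Corollary 4.3** *Let $\Delta\ge2$ be an integer. If every positive entry of a feasible solution $x$ is at least $1/\Delta$, then $z^*\le\Delta\,z(x)$. Consequently, there is an instance in which every optimal LP solution has an entry strictly between 0 and $1/\Delta$.*

**Proof:** Lemmas 4.1 and 4.4 do not use the rationality of $x$. Each $\varepsilon(I)$ is either zero or at least $1/\Delta$, so $\lceil \varepsilon(I)\rceil\le\Delta\,\varepsilon(I)$. Lemma 4.4 then gives $V(\theta)\le\Delta\,z(x)$. For the second statement, take the instance of Section 3 with $k>9\Delta$. ■

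In particular, a half-integral solution can be rounded with a loss of at most a factor of 2. Example 2.1 shows that this factor is best possible.

## 5 Conclusions

Without the Dominance Condition, the relaxation of Verma and Dessouky can underestimate the optimal cost by a factor of order $\log n/\log\log n$, and by no more. Two classes of jobs, each dominant by itself, suffice to reach this order. The upper bound is achieved by solving one linear program and $O(n^2)$ assignment problems.

The lower bound concerns this relaxation and is not a hardness result. We do not know whether a stronger relaxation gives a constant-factor approximation for Problem 1.1. It would also be interesting to determine the gap on identical parallel machines. Our analysis uses the fact that an interval shorter than one time unit holds at most one unit of allocation, and this fails with several machines.
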